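# Optimal energy for learning linear optical juntas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many photons are needed to learn an $M$-mode linear optical circuit that acts nontrivially on only $k$ unknown modes, with root-mean-square error $\epsilon$ per junta mode. For coherent training states the optimal energy is $\Theta((M+k^2)/\epsilon^2)$. For arbitrary quantum strategies it is $\Theta((M+k^2)/\epsilon)$, and two-mode squeezed vacuum attains this with $3k+1$ uses of the circuit. No number of uses gives a Grover speedup in $M$. This follows from a sum rule for adaptive optical experiments, which also gives the exact cost: as $M\to\infty$, the optimal energy per mode converges to $(x-\arctan x)/\pi$, where $x=\sqrt{4/\epsilon^2-1}$. If the inverse circuit is also available, the optimal energy for $T\ge4k$ uses is $\Theta\big((k^2+\sqrt{Mk})/\epsilon+\min\{M/\epsilon,\,M/(T\epsilon^2)\}\big)$.

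## I. Introduction

Photonic processors now contain linear optical circuits on hundreds of modes [1]. When such a circuit departs from its specification on only a few modes, one would like to locate and characterize the fault with much less light than full tomography requires.

Volkoff and Sornborger [2] formalized this task as learning a linear optical $k$-junta ($k$-LOJ). They proposed an adaptive coherent state algorithm that performs $O((M+k)^2)$ empirical risk minimizations. The minimal energy for the task was left undetermined, as was the benefit of nonclassical light. They also suggested that Grover search over the modes might make the number of minimizations sublinear in $M$.

In this work, we find the optimal energy in three settings. In **COH**, the circuit is probed with coherent training states. In **FWD**, any quantum strategy is allowed. In **INV**, the inverse circuit may be used as well. For $T\ge4k$ uses of the circuit, we prove that

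$$
E_{\mathbf{COH}}=\Theta\Big(\frac{M+k^2}{\epsilon^2}\Big),\qquad E_{\mathbf{FWD}}=\Theta\Big(\frac{M+k^2}{\epsilon}\Big),\tag{1}
$$

$$
E_{\mathbf{INV}}=\Theta\Big(\frac{k^2+\sqrt{Mk}}{\epsilon}+\min\Big\{\frac M\epsilon,\frac{M}{T\epsilon^2}\Big\}\Big).\tag{2}
$$

The implied constants are universal, and about $k$ uses are necessary at any energy. For **FWD** with unrestricted $T$, we also find the exact energy per mode as $M\to\infty$. It is asymptotic to $2/(\pi\epsilon)$ photons for small $\epsilon$.

Learning a $k$-LOJ is a structured form of process tomography. Coherent state characterization of linear optics is well established [3], and Fanizza et al. [4] gave rigorous upper bounds for general Gaussian unitaries. Optimal unitary tomography [5, 6], applied to single photons, learns an $M$-mode circuit with $O(M^2/\epsilon)$ photons and as many uses. These methods do not exploit a hidden junta set. Qubit juntas [7, 8] have a tensor product structure instead of a direct sum structure, and their cost is counted in queries alone.

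The closest earlier lower bounds concern finite-dimensional search. The Grover speedup is lost for faulty oracles [9] and for amplitude amplification without inverses [10]. Allen et al. [11] showed that, without inverses, it is also lost when the marking phases are fixed but unknown. The hierarchy $d/\epsilon^2$, $d/\epsilon$, $\sqrt d/\epsilon$ occurs in certifying $d$-dimensional channels [12, 13]. Unknown phases are the obstruction in our problem too, but here one query can contain arbitrarily many photons. Our sum rule charges only the mean photon number, and its constant is sharp.

We describe a circuit by its transfer matrix $U\in U(M)$. The corresponding Fock space unitary acts on coherent states by $\Gamma(U)|\alpha\rangle=|U\alpha\rangle$, where $\alpha\in\mathbb C^M$ and $|\langle\alpha|\beta\rangle|=e^{-\|\alpha-\beta\|^2/2}$. The photon number operators are $n_j=a_j^\dagger a_j$ and $N=\sum_jn_j$. We write $\|\cdot\|_2$ for the Frobenius norm and $e_j$ for the standard basis vectors. The letters $c,C$ denote positive universal constants that may change between occurrences.

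## II. Linear optical $k$-juntas

As in the learning problem of Ref. [2], the set of modes is fixed.

**Definition 1.** A matrix $U\in U(M)$ is a $k$-LOJ if $U=U_J\oplus I$ for some $J\subset[M]$ with $|J|=k$.

A learner makes $T$ queries to $\Gamma(U)$, interleaved with arbitrary $U$-independent operations on the modes and an unrestricted memory. It then outputs a matrix $\hat U$. This is the setting **FWD**. In **INV**, a prescribed subset of the queries is made to $\Gamma(U^\dagger)$ instead. In **COH**, each query input is a coherent state whose amplitude is determined by classical randomness and earlier measurement outcomes. The outputs may still be stored and measured jointly.

By purification, we may take the intermediate operations to be isometries. Let $\phi_t(U)$ be the state just before query $t$, and let $\psi(U)$ be the final state. The energy sent into mode $j$ of the circuit is

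$$
E_j(U)=\sum_{t=1}^T\langle\phi_t(U)|n_j|\phi_t(U)\rangle .
$$

A photon is counted every time it enters the circuit, and light that never enters is free. This is a bosonic analog of Las Vegas query complexity [14].

**Definition 2.** A learner has energy $E$ and error $\epsilon$ if every $k$-LOJ $U$ satisfies

$$
\sum_jE_j(U)\le E,\qquad \mathbb E\|\hat U-U\|_2^2\le k\epsilon^2 .
$$

For given $M,k,T,\epsilon$, the infimum of $E$ in the three settings is denoted by $E_{\mathbf{COH}}\ge E_{\mathbf{FWD}}\ge E_{\mathbf{INV}}$.

Rounding $\hat U$ to the nearest $k$-LOJ at most doubles $\epsilon$. For unitary $\hat U$, the full risk of Ref. [2] at test energy $E_0$ is the average of $1-e^{-\|(U-\hat U)\alpha\|^2}$ over the sphere $\|\alpha\|^2=E_0$. It is at most $(E_0/M)\|\hat U-U\|_2^2$, with equality to first order in $E_0$.

Define the influence of mode $j$ by $w_j=2-2\operatorname{Re}U_{jj}$. It equals the squared norm of both the $j$th row and the $j$th column of $U-I$. For $S\subset J$, let $W(S)=\sum_{j\notin S}w_j$, and let $U_S$ be the $S\times S$ block of $U$. Any estimate $\hat A$ of $U_S$ satisfies

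$$
\begin{aligned}
\|\hat A\oplus I-U\|_2^2&=\|\hat A-U_S\|_2^2+W(S)+\|U_{S^c,S}\|_2^2\\
&\le\|\hat A-U_S\|_2^2+2W(S).
\end{aligned}\tag{3}
$$

It therefore suffices to find a set with small $W(S)$ and to estimate its block. For lower bounds, we use the fact that any output event $\mathcal A$ satisfies

$$
|\langle\psi(U)|\psi(V)\rangle|\le\sqrt{\Pr\nolimits_U(\mathcal A)}+\sqrt{\Pr\nolimits_V(\mathcal A^c)}.\tag{4}
$$

## III. Squeezed state learning

If $S$ misses part of $J$, then $U_S$ leaks light into unknown modes, and methods for unitary tomography do not apply directly. The following lemma shows that Heisenberg scaling survives this leakage. A *squeezed pair* will mean a two-mode squeezed vacuum with mean photon number $n$ in each of its signal and idler modes.

**Lemma 1.** *Let $S\subset J$ be known. Make $3k$ parallel queries, each with the signal of a squeezed pair in every mode of $S$ and vacuum elsewhere. There is a measurement, independent of $J\setminus S$, whose outcome satisfies*

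$$
\mathbb E\|\hat A-U_S\|_2^2\le\frac k{n^2}+\frac{W(S)}{2n}.
$$

*Proof.* Put $s=|S|$, $R=3k$, $\eta=1/(n+1)$ and $\xi=\sqrt{1-\eta}$. For a $k\times s$ matrix $Z$ with $Z^\dagger Z<I$, define

$$
|Z\rangle=\det(I-Z^\dagger Z)^{R/2}\exp\Big(\sum_{r=1}^R\sum_{i\in J,\,j\in S}Z_{ij}a_{ir}^\dagger b_{jr}^\dagger\Big)|0\rangle,
$$

where the $b_{jr}$ are idlers. The queries produce $|\xi Q\rangle$, where $Q=U_{J,S}$ is an isometry. Without their normalization factors, these vectors have overlaps $\det(I-Y^\dagger Z)^{-R}$.

Suppose first that $J$ is known. We use three standard facts, valid for $R\ge k+s$ [15, 16].

(a) The probability measure $\mu(dZ)\propto\det(I-Z^\dagger Z)^{R-k-s}dZ$ is the law of a $k\times s$ corner of a Haar unitary in $U(R)$.

(b) The holomorphic functions in $L^2(\mu)$ have reproducing kernel $\det(I-Y^\dagger Z)^{-R}$.

(c) The Möbius map $Y\mapsto Z_0+(I-Z_0Z_0^\dagger)^{1/2}Y(I+Z_0^\dagger Y)^{-1}(I-Z_0^\dagger Z_0)^{1/2}$ preserves $|\langle Y|Z\rangle|$ and the measure $\det(I-Z^\dagger Z)^{-R}\mu(dZ)$.

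By (b), $|Z\rangle\langle Z|\det(I-Z^\dagger Z)^{-R}\mu(dZ)$ is a POVM on the closed span of these states. By (c), its outcome $\hat Z$ on $|Z_0\rangle$ is the Möbius image of $Y\sim\mu$. Take $Z_0=\xi Q$, complete $Q$ to a unitary $(Q,Q_\perp)$, and write $Y=QY_1+Q_\perp Y_2$. Then

$$
\hat Z-\xi Q=\big(\eta\,QY_1+\sqrt\eta\,Q_\perp Y_2\big)G,\qquad G=(I+\xi Y_1)^{-1}.\tag{5}
$$

Let $\hat A=P\hat Z/\xi$, where $P$ selects the rows in $S$. The symmetry $Y_2\to-Y_2$ removes the cross term from the mean squared error. When $G$ is expanded in a geometric series, the symmetry $Y_1\to e^{i\varphi}Y_1$ removes the cross terms between different powers. The Schatten–Hölder inequality now gives

$$
\mathbb E\|Y_1G\|_2^2\le\sum_{m\ge1}\mathbb E\|Y_1^m\|_2^2\le\mathbb E\operatorname{tr}\big[(I-Y_1^\dagger Y_1)^{-1}-I\big]=\frac{s^2}{R-2s}\le k.
$$

For the equality, (a) shows that the trace is distributed as $\operatorname{tr}(AB^{-1})$, where $A,B$ are independent $s\times s$ complex Wishart matrices with $s$ and $R-s$ degrees of freedom. One has $\mathbb EA=sI$ and $\mathbb EB^{-1}=I/(R-2s)$.

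Given $Y_1$, the other $R-s$ rows of the Haar isometry have a left-invariant law and Gram matrix $I-Y_1^\dagger Y_1$. Also, $\|PQ_\perp\|_2^2=s-\|U_S\|_2^2\le W(S)$. Hence

$$
\mathbb E\|PQ_\perp Y_2G\|_2^2\le\frac{W(S)}{R-s}\sum_{m\ge0}\mathbb E\big(\|Y_1^m\|_2^2-\|Y_1^{m+1}\|_2^2\big)\le\frac{sW(S)}{R-s}\le\frac{W(S)}2 .
$$

The error is thus at most $(\eta^2k+\eta W(S)/2)/\xi^2$, which implies the stated bound.

To remove the knowledge of $J$, we use the random purification idea of Ref. [17]. The state $|\xi Q\rangle$ is invariant under $U(R)$ acting on the copy index, with the conjugate action on idlers. By the Cauchy decomposition, the Fock space of the $R(k-s)$ unlocated modes is $\bigoplus_\lambda\mathcal X_\lambda\otimes\mathcal Y_\lambda$. The $\mathcal X_\lambda$ are pairwise inequivalent irreducible representations of $U(k-s)$, and the same holds for the $\mathcal Y_\lambda$ and $U(R)$. Let $\mathcal M_\lambda$ be the multiplicity space of $\mathcal Y_\lambda^*$ in the remaining modes. Invariance forces

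$$
|\xi Q\rangle=\sum_\lambda\chi_\lambda\otimes\Phi_\lambda,
$$

where $\chi_\lambda\in\mathcal M_\lambda\otimes\mathcal X_\lambda$ and $\Phi_\lambda$ is the invariant maximally entangled state of $\mathcal Y_\lambda^*\otimes\mathcal Y_\lambda$.

The learner measures $\lambda$ on the modes it holds and keeps only $\mathcal M_\lambda$. Using fresh modes, it appends $\Phi_\lambda$ and the maximally mixed state of $\mathcal X_\lambda$. By Schur's lemma, the result is the mixture of the states $|\xi(I\oplus g)Q\rangle$ over Haar random $g\in U(k-s)$. Every isometry $(I\oplus g)Q$ has upper block $U_S$, so the preceding measurement and bound apply. ∎

We locate the junta with an SU(1,1) interferometer [18] on every mode.

> **Algorithm 1.** $k$-LOJ learning with squeezed pairs
>
> 1. Set $n=2/\epsilon$. Make one query with the signal of a squeezed pair in each of the $M$ modes.
> 2. Undo each two-mode squeezer. Let $S$ be the set of modes whose idler then contains a photon.
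> 3. Apply Lemma 1 to $S$ and return $\hat A\oplus I$.

The detected idler is $\sqrt{n+1}\,b_j-\sqrt n\,a_j^\dagger$, where $a_j$ is the circuit output. We have $\langle a_j^\dagger a_j\rangle=\langle b_j^\dagger b_j\rangle=n$ and $\langle a_jb_j\rangle=\sqrt{n(n+1)}\,U_{jj}$, while $\langle a_j^2\rangle=\langle b_j^2\rangle=\langle a_j^\dagger b_j\rangle=0$. The detected mode is therefore thermal, with mean photon number $n(n+1)w_j$. It follows that $S\subset J$ and

$$
\mathbb E\,W(S)=\sum_{j\in J}\frac{w_j}{1+n(n+1)w_j}\le\frac k{n^2}.
$$

For $\epsilon\le2$, Lemma 1 and (3) bound the mean squared error by $4k/n^2=k\epsilon^2$. Thus $3k+1$ queries give

$$
E_{\mathbf{FWD}}\le 2(M+3k^2)/\epsilon.\tag{6}
$$

There is a coherent state analog. Send $|\alpha\rangle$ with independent complex Gaussian amplitudes of variance $n$, displace the output by $-\alpha$, and let $S$ be the set of modes containing a photon. Mode $j$ is missed with probability $1/(1+nw_j)$, so $\mathbb EW(S)\le k/n$. Then send $|\sqrt{kn}\,e_j\rangle$ for each $j\in S$ and heterodyne the modes in $S$. This estimates $U_S$ with mean squared error at most $k/n$. With $n=3/\epsilon^2$, these $k+1$ queries give

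$$
E_{\mathbf{COH}}\le 3(M+k^2)/\epsilon^2.\tag{7}
$$

## IV. Energy bounds

The next lemma limits the sensitivity of an experiment to a phase shift, integrated over all values of the phase. It is analogous to the Bode–Fano bound on broadband matching [19], and its proof follows that of Julia's lemma in complex analysis.

**Lemma 2.** (Sum rule) *Consider a **FWD** learner and a circuit with $Ue_j=e_j$. For $z=e^{i\theta}$, let $U_z=U+(z-1)e_je_j^\dagger$ and $f(z)=\langle\psi(U)|\psi(U_z)\rangle$. Then*

$$
\int_0^{2\pi}\frac{-\log|f(e^{i\theta})|^2}{|1-e^{i\theta}|^2}\,\frac{d\theta}{2\pi}\le E_j(U).\tag{8}
$$

*Proof.* The query is $\Gamma(U)z^{n_j}$, which is a contraction for every $|z|\le1$. It defines unnormalized states $\phi_t(z)$ and $\psi(z)$. The function $f$ then extends holomorphically to the disk, is continuous on its closure, and satisfies $|f|\le1$. For $0<r<1$, telescoping over the queries gives

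$$
1-f(r)=\sum_t\langle\phi_t(1)|(1-r^{n_j})|\phi_t(r)\rangle,
$$

$$
1-\|\psi(r)\|^2=\sum_t\langle\phi_t(r)|(1-r^{2n_j})|\phi_t(r)\rangle .
$$

For integers $m\ge0$, concavity of $\tanh$ implies $(1-r^m)^2\le m\frac{1-r}{1+r}(1-r^{2m})$. Put $\delta=E_j(U)\frac{1-r}{1+r}$. The Cauchy–Schwarz inequality yields

$$
|1-f(r)|^2\le\delta\big(1-\|\psi(r)\|^2\big)\le\delta\big(1-|f(r)|^2\big),
$$

so $|f(r)|\ge(1-\delta)/(1+\delta)$. Since $\log|f|$ is subharmonic, for $r$ near $1$ we have

$$
\int_0^{2\pi}\frac{1-r^2}{|r-e^{i\theta}|^2}\big(-\log|f(e^{i\theta})|^2\big)\frac{d\theta}{2\pi}\le2\log\frac{1+\delta}{1-\delta}.
$$

Divide by $1-r^2$, let $r\to1$, and apply Fatou's lemma. ∎

The sum rule determines the exact cost of learning a junta in a large circuit.

**Theorem 1.** (Energy per mode) *Let $0<\epsilon<2$, $x=\sqrt{4/\epsilon^2-1}$ and $\nu(\epsilon)=(x-\arctan x)/\pi$. For all $1\le k\le M$ and all $T$,*

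$$
\frac{E_{\mathbf{FWD}}}{M-k+1}\ge\nu(\epsilon)-\frac4\epsilon\Big(\frac k{M-k+1}\Big)^{1/6}.\tag{9}
$$

*For fixed $k$ and $\epsilon$,*

$$
\lim_{M\to\infty}\ \inf_T\frac{E_{\mathbf{FWD}}}M=\nu(\epsilon).\tag{10}
$$

*Proof.* We first prove (9). In the variable $u=\cot(\theta/2)$, one has $|1-z|^2=4/(1+u^2)$, and the weight in (8) becomes $du/4\pi$. Draw $u$ uniformly from $[-x,x]$. This interval has weight $\sigma=x/2\pi\le1/(\pi\epsilon)$. The variable $h=|1-z|/\epsilon$ satisfies $h^2=(1+x^2)/(1+u^2)\le x^2/u^2$, and integration gives

$$
\sigma\,\mathbb E\log h^2=\nu(\epsilon),\qquad\mathbb E\sqrt h\le2.\tag{11}
$$

Let $V$ apply $k$ independent phases of this law to $k$ distinct random modes. Let $(j,z)$ be the last mode and phase, and let $U$ be $V$ with this phase removed. Given $U$, the mode $j$ is uniform among $M-k+1$ modes, and $z$ is independent of $(U,j)$. The integrand in (8) is nonnegative, so with $f=\langle\psi(U)|\psi(V)\rangle$,

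$$
\frac E{M-k+1}\ge-\sigma\,\mathbb E\log|f|^2=\nu(\epsilon)-\sigma\,\mathbb E\log(h^2|f|^2).\tag{12}
$$

Put $\tau=(k/(M-k+1))^{1/6}$, and let $\mathcal A$ be the event $|\hat U_{jj}-1|>\tau\epsilon$. Write $q_0=\Pr_U(\mathcal A)$ and $q_1=\Pr_V(\mathcal A^c)$. The error guarantee for $U$ and Markov's inequality give $\mathbb Eq_0\le\tau^4$.

Given $V$, the mode $j$ is uniform among its $k$ junta modes, so $\mathbb E|\hat U_{jj}-z|^2\le\epsilon^2$ under $V$. On $\mathcal A^c$ we have $h\le\tau+|\hat U_{jj}-z|/\epsilon$. Hence $\mathbb E[h^2q_1]\le(1+\tau)^2$. Since $q_0$ is independent of $z$, (4) and (11) imply

$$
\mathbb E\sqrt{h|f|}\le\mathbb E\big[\sqrt h\,q_0^{1/4}\big]+\mathbb E\big[(h^2q_1)^{1/4}\big]\le2\tau+\sqrt{1+\tau}\le1+\tfrac52\tau .
$$

Jensen's inequality gives $\mathbb E\log(h^2|f|^2)\le10\tau$. Substituting in (12) proves (9).

For the upper bound in (10), fix $\epsilon'<\epsilon$ and $\delta>0$. The function $|1-z|^{-2}\log^+(|1-z|^2/\epsilon'^2)$ is continuous on the circle and has mean $\nu(\epsilon')$. By the Weierstrass and Fejér–Riesz theorems, it is bounded above by $|p(z)|^2$ for a polynomial $p(z)=\sum_{t=0}^Lp_tz^t$ with $\sum_t|p_t|^2\le\nu(\epsilon')+\delta$. Setting $g(z)=|1-z|^2|p(z)|^2$, we have

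$$
|1-z|^2e^{-g(z)}\le\epsilon'^2\qquad(|z|=1).\tag{13}
$$

Test each mode $j$ separately, starting from $|p_Le_j\rangle$. For $t=L,\ldots,0$, pass the field through the circuit and displace it by $(p_{t-1}-p_t)e_j$, where $p_{-1}=0$. The final coherent amplitude is $p(U)(U-I)e_j$. Flag $j$ if any photon is detected. The tests are independent, and $j$ remains unflagged with probability $e^{-g(U)_{jj}}$. A mode outside $J$ is never flagged and costs energy $\sum_t|p_t|^2$. The cost of a mode in $J$ is bounded in terms of $p$ alone.

Initialize $S$ to be the flagged set. For each unprocessed $j\in S$, send $|\sqrt b\,e_j\rangle$ twice. Count photons in the first output and add every occupied mode to $S$. Heterodyne the second output. This process stays inside $J$, costs at most $2kb$ photons, and estimates the final block $U_S$ with mean squared error at most $k^2/b$.

Fix $\zeta>0$. Except with probability $k^2e^{-b\zeta^2}$, all entries of $U_{S^c,S}$ have modulus at most $\zeta$. In that case unitarity gives $\|U_{S,S^c}\|_2=\|U_{S^c,S}\|_2\le k\zeta$. Consider the graph on $J$ that joins $i$ and $j$ whenever $\max\{|U_{ij}|,|U_{ji}|\}>k\zeta$. Then $S$ is a union of its connected components $B$, and a missed component contains no flagged mode. Therefore

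$$
\mathbb EW(S)\le\sum_B\Big(\sum_{j\in B}w_j\Big)\exp\Big(-\sum_{j\in B}g(U)_{jj}\Big)+4k^3e^{-b\zeta^2}.\tag{14}
$$

Suppose that $U_J$ is exactly block diagonal for this partition. A block with eigenvalues $z_i$ then contributes $\big(\sum_i|1-z_i|^2\big)\prod_ie^{-g(z_i)}$, which is at most $|B|\epsilon'^2$ by (13). In general, the off-block entries are at most $k\zeta$. For each of the finitely many partitions, the sum in (14) is continuous on the compact group $U(k)$. It is thus at most $k\epsilon'^2+o(1)$ as $\zeta\to0$, uniformly in $U$.

Choose $\zeta$ small and then $b$ large, independently of $M$. The equality in (3) shows that the mean squared error is at most $k\epsilon^2$. The energy is at most $M(\nu(\epsilon')+\delta)$ plus a term independent of $M$. Letting $M\to\infty$, then $\delta\to0$ and $\epsilon'\to\epsilon$, proves (10). ∎

We next bound the cost when the junta set is known. The first bound below extends the no-free-lunch bound for coherent training data [20] to all strategies; see Ref. [21] for related matrix-vector query bounds. The second is a mean energy version of the lower bound in Ref. [5], and we prove it by the entropic method of Ref. [22].

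**Lemma 3.** *Suppose that an **INV** learner with $T$ queries and energy $E$ satisfies $\mathbb E\|\hat U-U\|_2^2\le d\epsilon^2$ for all $U\in U(d)$. Then*

$$
T\ge d(1-\epsilon^2),\qquad E\ge d^2\Big(\frac1{210\,\epsilon}-1\Big).
$$

*Proof.* Let $U$ be Haar random. Decompose $L^2(U(d))$ into Peter–Weyl components, labeled by weakly decreasing $\lambda\in\mathbb Z^d$ and having dimension $d_\lambda^2$.

For the first bound, assume $T<d$, with $T_+$ forward and $T_-$ inverse queries. Each query is a direct sum of symmetric powers. By Pieri's rule, any amplitude $F(U)=\langle\chi|\psi(U)\rangle$ involves only labels with at most $T_+$ positive and $T_-$ negative entries. Only $T$ coordinates of such labels can vary.

Multiplication by $\operatorname{tr}U$ connects $\lambda$ only to the labels $\mu=\lambda+e_i$, and each connecting block has norm at most one. Indeed, the function $\operatorname{tr}[A\pi_\lambda(U)]$ has squared norm $\|A\|_2^2/d_\lambda$. Let $\Pi$ project $\pi_\lambda\otimes\mathbb C^d$ onto $\pi_\mu$. By Schur's lemma, the $\mu$ component of the product has squared norm

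$$
\|\Pi(A\otimes I)\Pi\|_2^2/d_\mu\le\operatorname{tr}[\Pi(A^\dagger A\otimes I)]/d_\mu=\|A\|_2^2/d_\lambda .
$$

It follows that $|\int|F|^2\operatorname{tr}U|\le T\int|F|^2$. By translation, the same holds for $\operatorname{tr}(VU)$ with any unitary $V$. Every outcome probability is a sum of functions $|F|^2$, so the posterior mean of $U$ has trace norm at most $T$. It is also a contraction, so its squared Frobenius norm is at most $T$. The mean squared error is therefore at least $d-T$.

For the second bound, regard $\psi(\cdot)$ as a unit vector in the tensor product of $L^2(U(d))$ with the learner's space. Let $\rho$ be its reduced state on $L^2(U(d))$. Holevo's bound gives $I(U;\hat U)\le S(\rho)$.

Let $D$ equal $\sum_i|\lambda_i|$ on component $\lambda$. On the $m$-photon sector, a query is a unitary $\Gamma_m$ whose entries are polynomials of degree $m$ in $U$ or $\bar U$. Thus $e^{iuD}\Gamma_me^{-iuD}$ is a trigonometric polynomial in $u$ of degree at most $m$. Bernstein's inequality gives $\|[D,\Gamma_m]\|\le m$. Each query therefore raises $\langle D\rangle$ by at most its Haar-averaged energy, and $\operatorname{tr}\rho D\le E$.

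Weyl's dimension formula is $d_\lambda=|\det(\ell_i^r/r!)|$, where $\ell_i=\lambda_i+d-i$ and $0\le r<d$. For $0<\beta\le1$, the Cauchy–Binet formula and Hadamard's inequality give

$$
\operatorname{tr}e^{-\beta D}\le e^{\beta d^2/2}\prod_{r=0}^{d-1}\sum_{y\in\mathbb Z}\Big(\frac{y^r}{r!}\Big)^2e^{-\beta|y|}\le e^{\beta d^2/2}(5/\beta)^{d^2}.
$$

Here we used $|y|^r/r!\le(4/\beta)^re^{\beta|y|/4}$ and $\coth(\beta/4)\le5/\beta$. Taking $\beta=d^2/(E+d^2)$ in $S(\rho)\le\beta E+\log\operatorname{tr}e^{-\beta D}$ yields

$$
I(U;\hat U)\le d^2\log\big[5e(1+E/d^2)\big].\tag{15}
$$

For a converse, fix $\hat U$ and a nearest unitary $V$. Write $U=Ve^{iH}$ with $\|H\|\le\pi$. Then $\|U-\hat U\|_2\ge\|U-V\|_2/2\ge\|H\|_2/\pi$. The exponential map is 1-Lipschitz, and the volume of $U(d)$ in the Frobenius metric is $(2\pi)^{d(d+1)/2}/\prod_{r<d}r!\ge d^{-d^2/2}$. A Gaussian integral over $H$ gives

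$$
\int e^{-d\|U-\hat U\|_2^2/\epsilon^2}\,dU\le(\pi^{3/2}\epsilon)^{d^2}.
$$

The Donsker–Varadhan inequality then implies $I(U;\hat U)\ge-d^2\log(e\pi^{3/2}\epsilon)$. Combine this with (15) and $5e^2\pi^{3/2}<210$. ∎

The remaining lower bounds use two ensembles of hidden defects. Let $M\ge2k\ge4$, $\epsilon\le10^{-3}$ and $\theta=\arcsin(10\epsilon)$. A defect is a gate $e^{i\theta H}$. In the *phase ensemble*, $H=n_j$, and $V$ consists of $k$ defects. In the *beamsplitter ensemble*, $H=a_i^\dagger a_j+a_j^\dagger a_i$, and $V$ consists of $\lfloor k/2\rfloor$ defects. In both, the defects occupy uniformly random disjoint sets of modes, and $U$ is $V$ without its last defect.

This defect changes the entry $(j,j)$ or $(i,j)$ by at least $10\epsilon$. Let $\mathcal A$ be the event that $\hat U$ and $U$ differ there by more than $5\epsilon$. Given $U$, the entry is uniform among at least $k$ candidates. Given $V$, it is uniform among at least $k/3$ candidates. Markov's inequality and (4) give

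$$
\mathbb E\Pr\nolimits_U(\mathcal A)\le\tfrac1{25},\qquad\mathbb E\Pr\nolimits_V(\mathcal A^c)\le\tfrac3{25},\qquad\mathbb E\big|1-\langle\psi(U)|\psi(V)\rangle\big|\ge\tfrac25.\tag{16}
$$

**Theorem 2.** (Optimal energy) *The relations (1) hold for all $2\le k\le M$, $0<\epsilon\le10^{-3}$ and $T\ge4k$. The lower bounds hold for every $T$.*

*Proof.* The upper bounds are (6) and (7). For **FWD**, fixing $J$ and applying Lemma 3 gives $E\ge ck^2/\epsilon$. Since $\nu(\epsilon)\ge1/(5\epsilon)$, (9) gives $E\ge cM/\epsilon$ when $M\ge Ck$. For smaller $M$, the first bound suffices.

For **COH**, we first prove $E\ge ck^2/\epsilon^2$. Let $d=\lfloor k/2\rfloor$ and $\sin\varphi=10^3\epsilon$. For $Y\in U(d)$, consider the circuit

$$
U=\cos\varphi\,I+i\sin\varphi\begin{pmatrix}0&Y^\dagger\\Y&0\end{pmatrix}
$$

on $2d$ fixed modes. For known $\alpha$, the state $|U\alpha\rangle$ can be prepared by one query to $Y$, one query to $Y^\dagger$, and a displacement by $\alpha\cos\varphi$. The two queries cost $\|\alpha\|^2\sin^2\varphi$ photons. We obtain a learner for $Y$ with energy $10^6\epsilon^2E$ and mean squared error at most $3\cdot10^{-6}d$. Lemma 3 gives $10^6\epsilon^2E\ge d^2$.

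It remains to prove $E\ge cM/\epsilon^2$ for $M\ge2k$. Take $(U,V)$ from the phase ensemble, and let $\alpha_t$ be the query amplitudes. Let $\Delta$ be the expectation of $\sum_t\|(U-V)\alpha_t\|^2$ when the circuit is $U$. Averaging over $j$ gives $\mathbb E\Delta\le2\theta^2E/M$.

For fixed $(U,V)$, stop the learner just before this running sum would exceed $1/16$. Under $U$, it stops with probability at most $16\Delta$. Purify the stopped learner, keeping an untouched record of every $\alpha_t$. Phases that depend on this record do not affect its statistics, so we may take each overlap $\langle U\alpha_t|V\alpha_t\rangle$ to be positive.

Write that overlap as $1-\gamma_t$. On every record, $\sum_t\gamma_t\le1/32$. For the stopped learner, telescoping and the Cauchy–Schwarz inequality give

$$
\big|1-\langle\psi(U)|\psi(V)\rangle\big|=\Big|\sum_t\langle\phi_t(U)|\gamma_t|\phi_t(V)\rangle\Big|\le\tfrac1{32}.
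$$

Its two output laws are thus within total variation distance $1/4$. Apply this to the event that the learner does not stop and $\mathcal A^c$ occurs. For the original learner, we obtain $\Pr_U(\mathcal A^c)-\Pr_V(\mathcal A^c)\le16\Delta+1/4$. Now (16) forces $\mathbb E\Delta\ge1/32$, which completes the proof. ∎

## V. Learning with the inverse circuit

Inverse queries are not holomorphic in $U$, so they evade the sum rule. A Grover speedup becomes possible. However, the following theorem shows that it saves more than a constant factor of energy only when $T\gg1/\epsilon$.

**Theorem 3.** (Energy–query tradeoff) *The relation (2) holds for all $2\le k\le M$, $0<\epsilon\le10^{-3}$ and $T\ge4k$.*

*Proof.* Lemma 3 gives the lower bound $ck^2/\epsilon$, which suffices if $M<2k$. Otherwise, we apply an adversary argument [14, 23] to the two ensembles. Telescoping gives

$$
1-\langle\psi(U)|\psi(V)\rangle=\sum_t\langle\phi_t(U)|(1-e^{\pm i\theta H})|\phi_t(V)\rangle .\tag{17}
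$$

For the phase ensemble, the modulus of (17) is at most $\theta\sqrt{E_j(U)E_j(V)}$. Since $\mathbb EE_j(U)\le2E/M$ and $\mathbb EE_j(V)\le E/k$, (16) implies $E\ge c\sqrt{Mk}/\epsilon$.

For the beamsplitter ensemble, $H$ commutes with $N$, and $H^2\le4n_in_j+2n_i+2n_j$. Given $U$, the average of this operator over $(i,j)$ is at most $16N^2/M^2+8N/M$. Let $p_t(m)$ and $p'_t(m)$ be the ensemble-averaged probabilities that $N=m$ in $\phi_t(U)$ and $\phi_t(V)$. Applying the Cauchy–Schwarz inequality in each photon number sector of (17), and then to the sum, gives

$$
\frac25\le\theta\sum_{t,m}\Big(\frac{4m}M+\sqrt{\frac{8m}M}\Big)\sqrt{p_t(m)p'_t(m)}\le\theta\Big(\frac{4E}M+\sqrt{\frac{8TE}M}\Big).
$$

Hence $E\ge c\min\{M/\epsilon,\,M/(T\epsilon^2)\}$, and the lower bound is proved.

For the upper bound, we enlarge a set $S\subset J$ in rounds, starting from $S=\emptyset$. A round has an accuracy parameter $\eta>0$ and an integer parameter $L\ge1$. Write $W=W(S)$.

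Place $U$ in one arm of a balanced interferometer on $2M$ modes, so that $(v,0)\mapsto\frac12((U+I)v,(U-I)v)$. Call the modes of the second output that lie outside $S$ the target modes. Choose a uniformly random unit vector $v$, and let $y$ be $(U-I)v$ restricted to $S^c$. Put $\varphi=\arcsin(\|y\|/2)$.

The reflections about $(v,0)$ and about the target modes are known linear optical circuits. Amplitude amplification [24] with $\ell$ iterations therefore uses $2\ell+1$ queries and produces the target amplitude $\sin((2\ell+1)\varphi)\,y/\|y\|$. Choose $\ell$ uniformly from $\{0,\ldots,L-1\}$. Run this network on a coherent state with

$$
\bar n=k+\frac M{L^2\eta^2}
$$

photons, and add to $S$ every target mode in which a photon is detected. The round costs at most $2L$ queries and $2L\bar n$ photons.

The mean of $\sin^2((2\ell+1)\varphi)$ over $\ell$ is

$$
\frac12-\frac{\sin4L\varphi}{4L\sin2\varphi}\ge c\min\{1,L^2\varphi^2\},
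$$

and its maximum is at most $4\min\{1,L^2\varphi^2\}$. For every $v$, it is therefore at least $c\min\{1,L^2\|y\|^2\}$ with probability at least $c$.

For each $j\notin S$, we have $\Pr[|y_j|^2\ge w_j/2M]\ge(1-1/2M)^{M-1}\ge1/2$. Markov's inequality gives $\Pr[\|y\|^2\le4W/M]\ge3/4$. Thus, with probability at least $c$, the Poisson count in mode $j$ has mean at least

$$
c\,\bar n\,w_j\min\{L^2/M,\,1/W\}.
$$

If $W\ge k\eta^2$, this is at least $ckw_j/W$. The modes with $w_j\ge W/2k$ carry at least half of $W$, and each is then found with probability at least $c$. Since $W$ never increases, there is a universal $\gamma\in(0,1)$ such that, for any starting set,

$$
\mathbb E\,W_{\mathrm{new}}\le(1-\gamma)W+\gamma k\eta^2.\tag{18}
$$

Set $\eta_r^2=4(1-\gamma/2)^r$, and perform rounds $r=0,1,\ldots$ while $\eta_r>\epsilon/4$. Initially $W\le4k$. By (18) and induction, $\mathbb EW\le2k\eta_r^2$ before round $r$, and $\mathbb EW\le k\epsilon^2/8$ at the end. Lemma 1 with $n=2/\epsilon$, together with (3), then gives error at most $\epsilon$. This last step uses $3k$ queries and at most $6k^2/\epsilon$ photons.

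For a parameter $\Lambda\ge1/\epsilon$, take $L_r=\lceil\Lambda\epsilon/\eta_r\rceil\le2\Lambda\epsilon/\eta_r$. Since $\sum_r1/\eta_r\le C/\epsilon$, the rounds use at most $C_0\Lambda$ queries for a universal $C_0\ge1$. Their energy is at most

$$
C\Big(k\Lambda+\frac M{\Lambda\epsilon^2}\Big).
$$

If $T\ge4C_0/\epsilon$, choose $\Lambda=\min\{T/(4C_0),\sqrt{M/k}/\epsilon\}$. The total number of queries is at most $T/4+3k\le T$, and the energy satisfies (2). If $T<4C_0/\epsilon$, then (6) already gives (2). ∎

## VI. Discussion

Our results separate the resources that reduce the energy needed to learn a linear optical junta. Squeezing improves $1/\epsilon^2$ to $1/\epsilon$ while keeping the number of queries optimal up to a constant. The linear dependence on $M$ persists for every strategy that uses only the forward circuit. In particular, the coherent search over modes suggested in Ref. [2] cannot make the energy sublinear in $M$ unless the circuit can be inverted.

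The protocol that attains the exact constant in Theorem 1 uses only laser light, displacements, recirculation and standard detection. Thus, for fixed $k$ and large $M$, nonclassical light saves passes through the circuit, but it saves no photons to leading order.

We have assumed lossless circuits, and we have not shown that the joint measurement in Lemma 1 can be implemented efficiently. It remains open to find the exact energy per mode at a fixed number of queries, and the optimal energy for operator norm error. The case in which the junta is an unknown subspace instead of a subset of modes is also not covered by our analysis.
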